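# Learning a Vector from Convex, Homogeneous and Analytic Measurements: Query Complexity and Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

A vector in $\mathbb R^m$ can be learned to any precision from $O(\log m)$ adaptively chosen continuous measurements, whereas $m$ linear measurements are necessary. Krieg, Novak and Ullrich, who discovered this, asked for the complexity when the measurements must be convex, homogeneous or analytic. We answer the question for all three classes. Without noise, the optimal number of measurements is exactly $\lceil\log_2(m-1)\rceil+2$ for convex and for positively homogeneous functions, and exactly $\lceil\log_2 m\rceil+1$ for real analytic functions. We then consider $1$-Lipschitz measurements with adversarial noise of size $\delta$, and recovery of the Euclidean unit ball with error $\varepsilon$. For every $\delta\le\varepsilon/\sqrt m$ and each of the three classes, the complexity is
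$$\Theta\Big(\log m+\frac{m\log(1/\varepsilon)}{\log(1/\delta)}+\frac{m^2\delta^2}{\varepsilon^2}\Big).$$
The upper bound is attained by a deterministic algorithm, and the lower bound holds for arbitrary $1$-Lipschitz measurements. At higher noise levels the complexity is exponential in $m\delta^2/\varepsilon^2$.

## 1 Introduction

In many learning problems, a high-dimensional unknown is accessible only through scalar feedback. A sensor reports one functional of a signal at a time (Arias-Castro et al., 2013). A leaderboard reports a loss evaluated at a hidden vector of labels (Blum and Hardt, 2015), and a database reports a perturbed statistic of its records (Dinur and Nissim, 2003). The basic quantity in each case is the number of answers needed to reconstruct the unknown.

For an unstructured vector in $\mathbb R^m$, the classical answer is $m$. Fewer linear measurements leave a line of indistinguishable vectors, even when they are chosen adaptively. Fewer continuous measurements, fixed in advance, fail by the Borsuk–Ulam theorem. The second fact underlies the theory of manifold widths, which limits the accuracy of encoder–decoder methods (DeVore et al., 1989; Cohen et al., 2022).

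Krieg, Novak and Ullrich (2024) showed that adaptivity and nonlinearity together change the answer: $\lceil\log_2m\rceil+1$ adaptive continuous measurements give any prescribed precision. Ullrich (2026) proved that $\lceil\log_2(m+1)\rceil$ are necessary. Noisy nonlinear measurements are studied in Krieg et al. (2025) and in arXiv:2612.22873, and the subject is surveyed in Krieg and Ullrich (2026).

The measurements behind this speed-up are distance functions to unions of many boxes. Measurements in learning usually have more structure. Common losses and input convex networks (Amos et al., 2017) are convex, norms and bias-free ReLU networks are positively homogeneous, and networks with tanh activations are analytic. Krieg, Novak and Ullrich regard arbitrary continuous information as too general. In Section 3 of their paper (version of September 2026), they pose the open problem of finding "complexity results if, instead of all linear or continuous functionals, we allow all homogeneous or convex or analytic functionals as information mappings". We know of no earlier upper bound below $m$ for these classes.

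We solve this problem in two settings. With exact answers, we find the exact number of measurements for each class. That result relies on answers of very high precision, so we also determine, up to universal constants, how much of the speed-up survives noise.

**Theorem (Informal).** *Analyticity costs no additional measurement, and convexity or positive homogeneity costs at most one. With $1$-Lipschitz measurements and noise $\delta\le\varepsilon/\sqrt m$, each of these classes learns the unit ball with error $\varepsilon$ from*
$$O\Big(\log m+\frac{m\log(1/\varepsilon)}{\log(1/\delta)}+\frac{m^2\delta^2}{\varepsilon^2}\Big)$$
*measurements. No algorithm with $1$-Lipschitz measurements does better by more than a constant factor.*

Section 2 collects the tools, and Section 3 states the results and compares them with earlier work. Section 4 proves the theorems, and Section 5 concludes. The remaining lemmas are proved in the appendix.

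**Notation.** We write $|\cdot|$ for the Euclidean norm or the cardinality of a set, and $B^m$ for the closed unit ball. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants, and $c,C,C_0,C_1,\dots$ are positive universal constants. Logarithms without a base are natural.

## 2 Preliminary

### 2.1 Adaptive measurements

Let $\Lambda$ be a class of real functions on $\mathbb R^m$. An *algorithm with $n$ measurements* chooses $\lambda_t\in\Lambda$ as an arbitrary function of the earlier answers $y_1,\dots,y_{t-1}$, and finally outputs $\Phi(y_1,\dots,y_n)\in\mathbb R^m$. Algorithms are deterministic, and no measurability is assumed. We consider the following classes:

- $\Lambda_{\rm cont}$, the continuous functions;
- $\Lambda_{\rm cvx}$, the finite convex functions;
- $\Lambda_{\rm an}$, the real analytic functions;
- $\Lambda_{\rm hom}$, the continuous functions with $\lambda(tx)=t\lambda(x)$ for all $t\ge0$;
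- $\Lambda_{\rm odd}$, the continuous functions with $\lambda(tx)=t\lambda(x)$ for all $t\in\mathbb R$.

**Lemma 1 (Bisection).** *Let $J=2^r$, and let $a_0,\dots,a_{J-1}$ be real numbers with average $\bar a$. Suppose that the difference between their averages over any two index sets can be observed with error at most $\tau$. Then $r$ observations find an index $j$ with $a_j\le\bar a+r\tau/2$.*

Indeed, split the current index set into halves and keep the half that appears to have the smaller average. Each step increases the average by at most $\tau/2$.

### 2.2 Grid charts

We use a shifted-grid version of the colouring of Krieg, Novak and Ullrich (2024). Let $k\ge0$, and let $J$ be the least power of two with $J\ge k+1$. For $0\le j<J$ and $a\in\mathbb Z^k$, define the cell
$$Q_{j,a}=\Big\{u\in\mathbb R^k:\ \tfrac1{4J}\le u_i-a_i-\tfrac jJ\le1-\tfrac1{4J}\ \text{ for all } i\Big\}.$$
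We call $U_j=\bigcup_aQ_{j,a}$ the $j$th *chart*.

Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$. The *load* of chart $j$ is
$$\ell_j(u)=\sum_{i=1}^k\sum_{z\in\mathbb Z}\varphi\big(J(u_i-z)-j\big).$$
The integer translates of $\varphi$ have disjoint supports. Therefore
$$\frac1J\sum_j\ell_j(u)\le\frac kJ\le1-\frac1J,\qquad\text{and}\qquad \ell_j(u)<1\ \Longrightarrow\ u\in U_j.\tag{1}$$
So Lemma 1, applied to the loads with $\tau=J^{-2}$, finds a chart containing $u$ in $\log_2J$ observations.

Let $\theta:\mathbb R\to[0,1]$ be smooth, supported in $(0,1)$ and equal to $1$ on $[\frac1{4J},1-\frac1{4J}]$, with $|\theta'|\lesssim J$ and $|\theta''|\lesssim J^2$. Given real labels $b_a$, the function
$$g_{j,b}(u)=\sum_ab_a\prod_{i=1}^k\theta(u_i-a_i-j/J)\tag{2}$$
is smooth and equals $b_a$ on $Q_{j,a}$. Its summands have disjoint supports.

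### 2.3 Classical results

- **Whitney (1934).** If $g:\mathbb R^d\to\mathbb R$ and $e:\mathbb R^d\to(0,\infty)$ are continuous, some real analytic $f$ satisfies $|f-g|<e$ everywhere.
- **Borsuk–Ulam.** A continuous map from $S^{m-1}$ to $\mathbb R^n$ with $n<m$ takes equal values at some antipodal pair.
- **Cup products** (Hatcher, 2002, Section 3.2). If open sets $V_1,\dots,V_p$ cover a space and the cohomology class $\alpha_i$ vanishes on $V_i$ for each $i$, then $\alpha_1\smile\dots\smile\alpha_p=0$.
- **Nets and concentration** (Vershynin, 2018, Sections 4.2 and 5.1). The unit ball and sphere of $\mathbb R^d$ have $t$-nets of size at most $(1+2/t)^d$. A $1$-Lipschitz function on $S^{m-1}$ differs from its mean by more than $t$ on a set of normalized measure at most $2e^{-cmt^2}$.

## 3 Main results

### 3.1 Problem setup for exact measurements

**Setting 1.** The unknown is any $x\in\mathbb R^m$, and the answers are $y_t=\lambda_t(x)$. We denote by $N(\Lambda,m)$ the least $n$ for which some algorithm has error at most $\varepsilon$ for every $x$.

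All our classes are invariant under dilations, so this number does not depend on $\varepsilon>0$.

### 3.2 Noise-free case

**Theorem 1.** *In Setting 1, for every $m\ge2$,*
$$N(\Lambda_{\rm cvx},m)=N(\Lambda_{\rm hom},m)=\lceil\log_2(m-1)\rceil+2,$$
$$N(\Lambda_{\rm an},m)=\lceil\log_2m\rceil+1,\qquad N(\Lambda_{\rm odd},m)=m.$$

Theorem 1 is proved in Section 4.1. The convex and homogeneous algorithms use their first measurement to place $x$ on a paraboloid, where the structural constraint becomes harmless. The lower bound shows that a first measurement from either class can remove only one dimension.

**Remark 1.** Theorem 1 covers two meanings of "homogeneous". Under the third common meaning, $\lambda(tx)=|t|\lambda(x)$, recovery is impossible because $x$ and $-x$ give the same answers.

### 3.3 Noisy case

Noise is meaningful only once the scale of the measurements is fixed.

**Setting 2.** The unknown is any $x\in B^m$. Each measurement belongs to $\Lambda$ and is $1$-Lipschitz on $\mathbb R^m$. The answer $y_t$ is any number with $|y_t-\lambda_t(x)|\le\delta$. We denote by $N(\Lambda,m,\varepsilon,\delta)$ the least $n$ for which some algorithm has error at most $\varepsilon$ for all $x$ and all admissible answers.

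**Theorem 2.** *In Setting 2, let $\Lambda$ be any of $\Lambda_{\rm cvx},\Lambda_{\rm hom},\Lambda_{\rm an},\Lambda_{\rm cont}$. For $m\ge2$, $0<\varepsilon\le1/10$ and $0<\delta\le\varepsilon/\sqrt m$,*
$$N(\Lambda,m,\varepsilon,\delta)\asymp\mathcal R:=\log m+\frac{m\log(1/\varepsilon)}{\log(1/\delta)}+\frac{m^2\delta^2}{\varepsilon^2}.$$

Theorem 2 is proved in Section 4.2. We note three consequences.

(i) **The threshold for a speed-up.** For fixed $\varepsilon$ and $m\to\infty$, $o(m)$ measurements suffice if and only if $\delta=o(m^{-1/2})$. A linear algorithm needs $m$ measurements however small the noise is.

(ii) **Almost all available bits are useful.** For fixed $\varepsilon$ and $\delta=\varepsilon/\sqrt{m\log m}$, the complexity is $\Theta(m/\log m)$. The average answer thus carries order $\log m$ bits, although a fixed $1$-Lipschitz function varies by only $O(m^{-1/2})$ on most of the ball.

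(iii) **The normalization is inessential for convex measurements.** Our lower bounds use only that each measurement is $4$-Lipschitz on $\frac12B^m$. Every convex $\lambda:B^m\to[-1,1]$ has this property. Conversely, if $\lambda$ is $1$-Lipschitz, then $\lambda-\lambda(0)$ maps $B^m$ into $[-1,1]$. So Theorem 2 also holds for convex measurements normalized by their range.

The main difficulty is the upper bound when $\delta$ is only slightly below $\varepsilon/\sqrt m$. The construction has four steps.

**Step 1: Quantizing short blocks.** On each block of coordinates, we consider the codeword with the largest randomly perturbed inner product with the block. We do not identify this codeword. We only certify that it leads the others by more than the noise.

**Step 2: Merging blocks.** The best score over a product of $q$ blocks is a convex function that can be measured with $\sqrt q$ times the noise. We show that $O(q^{3/4})$ parity bits eliminate every competitor within that margin. This cost is sublinear in $q$, so a binary tree of merges uses $O(1)$ measurements per block.

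**Step 3: Reading many bits at once.** At the root we make the lead polynomially larger than the noise. Adding small labels to the scores then reveals order $\log m$ bits of the winning codeword per measurement.

**Step 4: Removing the randomness.** A short list of seeds is good on average for every input. Bisection with convex measurements finds a seed that is good for the actual input.

We now compare these results with earlier work. Table 1 lists the bounds.

| Reference | Measurements | Noise | Number of measurements |
|---|---|---|---|
| Classical | linear | $\delta\le\varepsilon/\sqrt m$ | $m$ |
| Krieg, Novak and Ullrich (2024) | continuous | none | $\le\lceil\log_2m\rceil+1$ |
| Ullrich (2026) | continuous | none | $\ge\lceil\log_2(m+1)\rceil$ |
| Theorem 1 | analytic | none | $\lceil\log_2m\rceil+1$ |
| Theorem 1 | convex; positively homogeneous | none | $\lceil\log_2(m-1)\rceil+2$ |
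| Theorem 2 | each of these three, $1$-Lipschitz | $\delta\le\varepsilon/\sqrt m$ | $\Theta(\mathcal R)$ |

*Table 1: Adaptive measurements needed to learn a vector in dimension $m$.*

Two terms of the lower bound in Theorem 2 are of known type. The term $\log m$ is due to Ullrich (2026), and the second term is an entropy bound as in Krieg et al. (2025). The third comes from the van Trees inequality (Gill and Levit, 1995). Our main contribution is that structured measurements attain all three at once.

Several techniques in the proofs are borrowed:

- Convexification by a quadratic is classical for differences of convex functions (Hartman, 1959).
- The exponential perturbations follow Miller et al. (2013).
- Isolation by random parities is due to Valiant and Vazirani (1986).
- The reduction to a short list of seeds is Newman's (1991) argument.
- The covering step in Lemma 4 adapts Gromov's argument on widths of fibres; see Balitskiy and Berdnikov (2020, Theorem 2.1). An odd–even splitting of the answers also appears in arXiv:2612.22873.

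### 3.4 Extension to large noise

**Theorem 3.** *Let $\Lambda$, $m$ and $\varepsilon$ be as in Theorem 2. Let $\varepsilon/\sqrt m\le\delta\le\varepsilon/4$ and $\kappa=\delta\sqrt m/\varepsilon$. Then*
$$c\big(m+e^{c\kappa^2}\big)\le N(\Lambda,m,\varepsilon,\delta)\le m\,e^{C\kappa^2}.$$
*The upper bound is attained by nonadaptive linear measurements.*

Theorem 3 is proved in Section 4.3. In this range, polynomially many measurements suffice exactly when $\delta=O(\varepsilon\sqrt{\log m/m})$.

## 4 Proof of main results

### 4.1 Proof of Theorem 1

**• Upper bounds.** The first lemma gives the analytic bound. The second allows convex functions to simulate the analytic algorithm on a paraboloid.

**Lemma 2.** *For every $d\ge1$ and $\varepsilon>0$, some algorithm on $\mathbb R^d$ has error at most $\varepsilon$ and uses $\lceil\log_2d\rceil+1$ measurements, each real analytic and bounded below.*

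**Lemma 3.** *Let $g\in C^2(\mathbb R^k)$ be bounded below, and let $y\in\mathbb R$. There is a finite convex function $G$ on $\mathbb R^{k+1}$ with $G(u,|u|^2-y)=g(u)$ for all $u$.*

These lemmas are proved in Appendices A.1 and A.2. Write $x=(u,t)\in\mathbb R^{m-1}\times\mathbb R$, and put $v=(1+|u|^2)u$. The map $u\mapsto v$ is a smooth diffeomorphism whose derivative is symmetric and at least $(1+|u|^2)I$.

For convex measurements, first measure $y=|u|^2-t$. On this level set, $x$ is a Lipschitz function of $v$, since its derivative has norm at most $\sqrt{1+4|u|^2}/(1+|u|^2)\le2$. Run the algorithm of Lemma 2 on $v\in\mathbb R^{m-1}$ with error $\varepsilon/2$. By Lemma 3, each of its measurements agrees on the level set with a convex function of $x$. The total number of measurements is $\lceil\log_2(m-1)\rceil+2$.

For homogeneous measurements, first measure $y=\lambda_1(x)=|x|-t$. If $y=0$, then $u=0$, and measuring $t$ determines $x$. If $y>0$, then $t=(|u|^2-y^2)/(2y)$, and $x$ is a Lipschitz function of $v$ with constant $\max\{1,1/y\}$. Run Lemma 2 on $v$ with a correspondingly small error.

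Each measurement of that run is a continuous function $g(u)$. We may assume that $g$ is bounded, by composing it with $\arctan$. Define
$$G(x)=\frac{\lambda_1(x)}y\,g\Big(\frac{yu}{\lambda_1(x)}\Big)\quad\text{if }\lambda_1(x)>0,\qquad G(x)=0\quad\text{otherwise}.$$
This function is positively homogeneous and equals $g(u)$ on the level set. It is continuous because $g$ is bounded. The count is the same as in the convex case.

For $\Lambda_{\rm odd}$, the $m$ coordinates suffice.

**• Lower bounds.** We need the following topological tool, proved in Appendix A.3. Part (ii) is a slightly weaker form of the theorem of Ullrich (2026).

**Lemma 4.** *Consider $n$ adaptive continuous measurements on $B^k$ with exact answers.*

*(i) There is $c_k>0$, depending only on $k$, such that if $2^{n-1}<k$, then two points at distance at least $c_k$ have the same answers.*

*(ii) If $2^n<k$, then two antipodal unit vectors have the same answers.*

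Part (i), applied to a large ball in $\mathbb R^m$, gives the analytic lower bound.

Suppose next that $1\le n<\lceil\log_2(m-1)\rceil+2$. Then part (i) applies to the last $n-1$ measurements with $k=m-1$. It suffices to find a continuous map $\iota$ from $B^{m-1}$ into one level set of $\lambda_1$ such that
$$|u-u'|\ge c_{m-1}\quad\Longrightarrow\quad|\iota(u)-\iota(u')|>2\varepsilon.\tag{3}$$
This is immediate if $\lambda_1$ is constant, so assume that it is not.

If $\lambda_1$ is convex, it has a nonzero subgradient somewhere. Let $e$ be its unit direction, and identify $B^{m-1}$ with the unit ball of $e^\perp$. Choose $R>2\varepsilon/c_{m-1}$ and $y>\max_{RB^m}\lambda_1$. The convex function $t\mapsto\lambda_1(Ru+te)$ is below $y$ at $t=0$ and tends to infinity uniformly in $u\in B^{m-1}$. It therefore equals $y$ at a unique $t(u)>0$. Uniqueness and boundedness of these roots imply that $t(u)$ is continuous. The map $\iota(u)=Ru+t(u)e$ satisfies (3).

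If $\lambda_1$ is positively homogeneous, choose a unit vector $e$ with $\lambda_1(e)\ne0$. For small $\rho>0$, the value $\lambda_1(e+\rho u)$ has the sign of $\lambda_1(e)$ for all $u$ in the unit ball of $e^\perp$. The map
$$\iota(u)=R\,\frac{\lambda_1(e)}{\lambda_1(e+\rho u)}\,(e+\rho u)$$
is continuous and injective, and takes values in the level set $\{\lambda_1=R\lambda_1(e)\}$. By compactness, it satisfies (3) for large $R$.

Finally, suppose that $n<m$ measurements from $\Lambda_{\rm odd}$ are used. On input $0$, all answers are zero. By Borsuk–Ulam, the $n$ odd functions used in this run have a common zero on the unit sphere. The whole line through that zero is indistinguishable from $0$. ∎

### 4.2 Proof of Theorem 2

**• Lower bound.** Consider a successful algorithm with $n$ measurements, each $4$-Lipschitz on $\frac12B^m$. Exact answers are admissible, so Lemma 4(ii) on $\frac12B^m$ gives $n\ge\log_2m$.

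Rounding each value to the nearest multiple of $\delta$ is also admissible. On $\frac12B^m$, each measurement then has at most $4/\delta+2\le\delta^{-2}$ possible answers. The $\varepsilon$-balls around the possible outputs cover $\frac12B^m$, so $\delta^{-2n}\ge(2\varepsilon)^{-m}$. Hence
$$n\ge\frac{m\log(1/\varepsilon)}{4\log(1/\delta)}.$$
The last term comes from the following lemma, proved in Appendix A.4.

**Lemma 5.** *Let $\delta>0$ and $\varepsilon\le1/10$. Suppose that $n$ measurements, each $4$-Lipschitz on $\frac12B^m$, recover every point of $\frac12B^m$ within $\varepsilon$ under noise $\delta$. Then $n\ge m^2\delta^2/(32\pi^2\varepsilon^2)$.*

The three bounds together give $n\gtrsim\mathcal R$.

For the upper bound, note that the $m$ coordinates belong to every class and give error at most $\delta\sqrt m\le\varepsilon$. So nothing remains to prove when $\mathcal R\gtrsim m$. We treat convex measurements first, using the following observation.

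> **(E)** If $x$ is known to lie in a convex set $K$, and $f$ is convex and $L$-Lipschitz on $K$, then one measurement determines $f(x)$ within $L\delta$.

Indeed, $z\mapsto\inf_{p\in K}\{f(p)/L+|z-p|\}$ is convex and $1$-Lipschitz on $\mathbb R^m$, and equals $f/L$ on $K$.

**• Upper bound for small noise.** Suppose that $\delta\le(\varepsilon/m)^{C_0}$, where $C_0$ is sufficiently large. Use the grid charts with $k=m$ in the variable $u=\sqrt m\,x/\varepsilon$. Then $J\le2m$, and cells have diameter at most $\varepsilon$ in the variable $x$.

We need to evaluate differences of averaged loads, and functions (2) with labels in $[0,1]$. As a function of $x$, each such $g$ has gradient and Hessian of norm at most $L=(m/\varepsilon)^{C_1}$. Thus $g+L|x|^2/2$ is convex and $2L$-Lipschitz on $B^m$. After measuring $|x|^2/2$ once, we can use (E) to evaluate any such $g$ with one measurement and error
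$$3L\delta<\min\{J^{-2},\sqrt\delta/2\}.$$
By (1) and Lemma 1, $\log_2J$ measurements find a chart containing $u$.

The volume of $B^m$ is at most $(2\pi e/m)^{m/2}$. Comparing volumes of the full grid cubes shows that at most $(5/\varepsilon)^m$ cells of this chart meet $B^m$. Number these cells in base $\lfloor\delta^{-1/2}\rfloor$. For each digit position, use (2) with labels equal to $\sqrt\delta$ times that digit, and label the other cells $0$. One measurement determines the digit exactly. The cell, and hence $x$ within $\varepsilon$, is found with
$$O\Big(\log m+\frac{m\log(1/\varepsilon)}{\log(1/\delta)}\Big)$$
measurements.

**• Upper bound for moderate noise.** Suppose that $\delta>(\varepsilon/m)^{C_0}$. If $\varepsilon\le1/m$, then $\log(1/\delta)\le2C_0\log(1/\varepsilon)$, so $\mathcal R\gtrsim m$. We may therefore assume that $\varepsilon>1/m$, which gives
$$\log(1/\delta)\le2C_0\log m.\tag{4}$$

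The next lemma carries out Steps 1–3 of Section 3.3.

**Lemma 6.** *Let $w\ge1$ be an integer, and let $s\ge2^{10}$ be a power of two. There is a procedure with a random seed $\omega$ that accesses $u=(u_1,\dots,u_s)\in(\mathbb R^w)^s$ through convex $1$-Lipschitz measurements with noise at most $1$, and has the following properties.*

*(a) For every seed, if the procedure stops, it outputs unit vectors $v_1,\dots,v_s$ with*
$$\langle v_i,u_i\rangle\ge\big(1-\tfrac1{128}\big)|u_i|-250w.$$

*(b) For every $u$, there is a random variable $Y(\omega,u)$ that bounds the number of measurements under all admissible answers, including answers chosen with knowledge of $\omega$. It satisfies*
$$\mathbb E_\omega Y(\omega,u)\lesssim s+\frac{sw}{\log s}.$$

Step 4 turns this procedure into a deterministic algorithm that halves the uncertainty.

**Lemma 7.** *Let $\kappa_0=2^{-16}$, let $m$ exceed a universal constant, and let $(\log m)^{-1/2}\le\kappa\le\kappa_0$. Under noise at most $\kappa/\sqrt m$, a deterministic algorithm recovers every $x\in B^m$ within $1/2$ from $O(\kappa^2m)$ convex $1$-Lipschitz measurements.*

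Lemmas 6 and 7 are proved in Appendices A.5 and A.6. We may assume that $m$ is large and that $\delta\sqrt m\le\kappa_0\varepsilon$, since otherwise $\mathcal R\gtrsim m$.

Suppose that $|x-z|\le r$ is known, where $r>\varepsilon$. If $f$ is convex and $1$-Lipschitz, so is $x\mapsto rf((x-z)/r)$. We can therefore apply Lemma 7 to $(x-z)/r$ with
$$\kappa_r=\max\big\{\delta\sqrt m/r,\ (\log m)^{-1/2}\big\}.$$
This replaces $r$ by $r/2$. Start from $r=1$ and stop when $r\le\varepsilon$. The number of measurements is at most a constant times
$$\sum_{r=2^{-i}>\varepsilon}\kappa_r^2m\lesssim\frac{m^2\delta^2}{\varepsilon^2}+\frac{m\log(1/\varepsilon)}{\log m}\lesssim\mathcal R,$$
where the last step uses (4). This proves the theorem for $\Lambda_{\rm cvx}$ and $\Lambda_{\rm cont}$.

**• Transfer to analytic and homogeneous measurements.** We may assume that $9\delta\le\varepsilon/\sqrt m$, since otherwise $\mathcal R\gtrsim m$. Replacing $\delta$ by $9\delta$ then changes $\mathcal R$ by at most a constant factor. So it suffices to evaluate any convex $1$-Lipschitz $f$ within $9\delta$ using one measurement.

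Convolution with a sufficiently narrow Gaussian gives an analytic, convex, $1$-Lipschitz function that is uniformly within $\delta$ of $f$. This handles $\Lambda_{\rm an}$.

For $\Lambda_{\rm hom}$, first measure $|x|$ and call the answer $r$. If $r\le\varepsilon/2$, output $0$. Otherwise $|x|\le2r$. Assume without loss of generality that $f(0)=0$. For $|p|\le2r$, choose a subgradient $\xi_p$ of $f$ at $p$, and put $b_p=f(p)-\langle\xi_p,p\rangle\in[-4r,0]$. The function
$$G(z)=\sup_{|p|\le2r}\big\{\langle\xi_p,z\rangle+(4+b_p/r)|z|\big\}$$
is convex, positively homogeneous and $5$-Lipschitz. Since $\big||x|-r\big|\le\delta$, we have $|G(x)-f(x)-4r|\le4\delta$. Measuring $G/5$ therefore determines $f(x)$ within $9\delta$. ∎

### 4.3 Proof of Theorem 3

**• Lower bound.** Lemma 5 gives $n\gtrsim m$. Now answer each measurement with its mean over the sphere of radius $2\varepsilon$. By concentration, each answer is inadmissible for at most a fraction $2e^{-c\kappa^2}$ of that sphere. If $n<e^{c\kappa^2}/4$, more than half of the sphere is consistent with all answers. This part contains an antipodal pair, and no output is within $\varepsilon$ of both points.

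**• Upper bound.** Put $k=\lceil11\kappa^2\rceil\le m$. Split the coordinates into $\lceil m/k\rceil\le2m/k$ blocks of size at most $k$. In each block, measure the inner products with a $\frac12$-net of the unit sphere. This uses at most $m5^k$ measurements.

If $|z|>\varepsilon$, some block of $z$ has norm greater than $\varepsilon\sqrt{k/(2m)}$. Some measured inner product of $z$ then exceeds $\frac78\varepsilon\sqrt{k/(2m)}>2\delta$. Hence any point consistent with the answers is within $\varepsilon$ of $x$. ∎

## 5 Conclusion

We determined how many convex, homogeneous or analytic measurements are needed to learn a vector. Convexity, positive homogeneity and analyticity all preserve the exponential advantage of adaptivity. What limits this advantage is the precision of the answers, and Theorem 2 gives the dependence up to universal constants.

Our bounds count measurements only. The convex functions we construct can have very many affine pieces, and we have not optimized the constants. Two questions remain open: whether efficiently computable measurements attain the rate of Theorem 2, and what the exact order is in the large-noise range of Theorem 3.

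## Appendix A. Proof of lemmas

### A.1 Proof of Lemma 2

Write the unknown as $(u,t)\in\mathbb R^{d-1}\times\mathbb R$, and use the grid charts with $k=d-1$. By Whitney's theorem, each difference of averaged loads is uniformly within $J^{-2}$ of an analytic function. So $\log_2J=\lceil\log_2d\rceil$ bounded analytic measurements find $j$ with $u\in U_j$.

The last measurement encodes the cell and $t$ together, a device that Krieg, Novak and Ullrich credit to M. Dolbeault. Choose distinct nonnegative integer labels $b_a$ and an increasing homeomorphism $h:\mathbb R\to(0,1)$. By Whitney's theorem, there is an analytic $f$ with
$$|f(u,t)-g_{j,b}(u)-h(t)|<\min\{h(t+1)-h(t),\ h(t)-h(t-1)\}.$$
This function is positive. If $u\in Q_{j,a}$, then
$$b_a+h(t-1)<f(u,t)<b_a+h(t+1).$$
The integer part of the answer determines $a$, and its fractional part determines $t$ within $1$. The error is at most $\sqrt d$, and a dilation reduces it to $\varepsilon$. ∎

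### A.2 Proof of Lemma 3

After translations, assume that $y=0$ and $g\ge0$. For $p\in\mathbb R^k$, put
$$A(p)=g(p)+|\nabla g(p)|+\max_{|z-p|\le1}\|\nabla^2g(z)\|,$$
and define the affine function
$$L_p(u,t)=g(p)+\langle\nabla g(p),u-p\rangle-A(p)\big(t-2\langle p,u\rangle+|p|^2\big).$$
When $t=|u|^2$, the last bracket equals $|u-p|^2$. If $|u-p|\le1$, Taylor's theorem gives $L_p(u,|u|^2)\le g(u)$. If $|u-p|\ge1$, then $L_p(u,|u|^2)\le0\le g(u)$. Equality with $g(u)$ holds for $p=u$. So the convex function $G=\sup_pL_p$ has the required restriction.

To see that $G$ is finite, fix $(u,t)$. For all $p$ outside a bounded set, the bracket satisfies
$$|u-p|^2+t-|u|^2\ge|u-p|\ge1,$$
and hence $L_p(u,t)\le0$. On that bounded set, $L_p(u,t)$ is bounded. ∎

### A.3 Proof of Lemma 4

The case $n=0$ is trivial, so let $n\ge1$. Fix $\eta>0$. Call a compact set $A$ *thin* if there is a continuous $g:A\to\mathbb R$ such that $g(u)=g(u')$ implies $|u-u'|<\eta$. We use three properties.

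- Closed subsets of thin sets are thin.
- A finite disjoint union of thin sets is thin: shift the functions so that their ranges are disjoint.
- A sufficiently small closed neighbourhood of a thin set is thin. To see this, extend $g$ by Tietze's theorem. Violating pairs in shrinking neighbourhoods would have a subsequence converging to a violating pair in $A$.

**• A covering statement.** We claim that if $n$ adaptive continuous measurements distinguish all pairs at distance at least $\eta$ in a compact set $A$, then $A$ is a union of $2^{n-1}$ thin sets.

For $n=1$ this is the definition. For $n>1$, each fibre $A\cap\lambda_1^{-1}(y)$ is a union of $2^{n-2}$ thin sets by induction. By compactness, thin neighbourhoods of these sets cover $A\cap\lambda_1^{-1}(I_y)$ for some open interval $I_y\ni y$.

Divide a compact interval containing $\lambda_1(A)$ into finitely many consecutive closed intervals, each contained in some $I_y$. The preimage of each in $A$ is a union of $2^{n-2}$ thin sets. The preimages of the even-numbered intervals are disjoint, so their thin sets can be merged into $2^{n-2}$ thin sets. The same holds for the odd-numbered intervals, which proves the claim.

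**• Part (i).** Here $k\ge2$. Fix an embedded torus $T\cong(S^1)^{k-1}$ in $B^k$. Such an embedding is obtained from a circle by repeatedly moving the torus into an open half-space and rotating it about the boundary in one more dimension. Let $z_1,\dots,z_{k-1}:T\to S^1\subset\mathbb C$ be the coordinates. Choose $\eta=c_k\le2$ so that $|u-u'|<\eta$ implies $|z_i(u)-z_i(u')|<1$ for every $i$.

Let $A\subset T$ be nonempty and thin, with function $g$, and let $z$ be one of the coordinates. We show that $z$ is null-homotopic on a neighbourhood of $A$. For each $a\in g(A)$, choose $u_a\in g^{-1}(a)$ and put
$$O_a=\mathbb R\setminus g\big(\{u\in A:|z(u)-z(u_a)|\ge1\}\big).$$
These open sets cover $\mathbb R$, because $a\in O_a$ and each of them contains $\mathbb R\setminus g(A)$. Let $(\rho_a)$ be a subordinate partition of unity, and put $F=\sum_a\rho_az(u_a)$. Then $|F\circ g-z|<1$ on $A$.

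The set $\{F\ne0\}$ contains $g(A)$ and is a disjoint union of open intervals, so $F$ has a continuous logarithm there. Hence $F\circ g=e^{\ell}$ on $A$ for a continuous $\ell$. Extend $\ell$ to $T$. On the open set $\{|e^\ell-z|<1\}\supset A$, the map $z$ is homotopic to $e^\ell$ in $\mathbb C\setminus\{0\}$, and is therefore null-homotopic.

If (i) failed, the covering statement would give $k-1$ thin sets covering $T$, some possibly empty. The class in $H^1(T;\mathbb Z)$ defined by $z_i$ would vanish on a neighbourhood of the $i$th set. The product of these classes would then be zero. This is a contradiction, because the product generates $H^{k-1}(T;\mathbb Z)$.

**• Part (ii).** Take $\eta=2$, and suppose that all antipodal pairs are distinguished. Then $S^{k-1}$ is covered by thin sets $A_1,\dots,A_{2^{n-1}}$. Extend their functions $g_j$ to the sphere. The continuous map
$$u\mapsto\big(\operatorname{dist}(u,A_j),\,g_j(u)\big)_j\in\mathbb R^{2^n}$$
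separates every antipodal pair. By Borsuk–Ulam, $2^n\ge k$. ∎

### A.4 Proof of Lemma 5

We apply the van Trees argument to a random admissible noise. Put $a=1/(2\sqrt m)$, and draw $x\in[-a,a]^m\subset\frac12B^m$ from the density
$$p(x)=\prod_{i=1}^ma^{-1}\cos^2\frac{\pi x_i}{2a}.$$
It satisfies $\mathbb E|\nabla\log p|^2=m\pi^2/a^2=4\pi^2m^2$.

Let $K(z)=\cos^2(\pi z/(2\delta))$ for $|z|\le\delta$, and $K(z)=0$ otherwise. This is a $C^1$ function. For every real $z$, the following hold, with sums over those $y\in\delta\mathbb Z$ for which $K(y-z)>0$:
$$\sum_yK(y-z)=1,\qquad\sum_yK'(y-z)=0,\qquad\sum_y\frac{K'(y-z)^2}{K(y-z)}\le\frac{\pi^2}{\delta^2}.\tag{5}$$
Answer the $t$th measurement by $y_t\in\delta\mathbb Z$ with probability $K(y_t-\lambda_t(x))$. These answers are admissible. Only finitely many transcripts $y$ occur, so there is no measurability issue.

The joint density is
$$P(x,y)=p(x)\prod_{t=1}^nK\big(y_t-\lambda_t(x)\big),$$
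where $\lambda_t$ is determined by $y_1,\dots,y_{t-1}$. It is Lipschitz in $x$ and vanishes on the boundary of the cube. Integration by parts gives
$$\sum_y\int\big\langle\Phi(y)-x,\nabla_xP(x,y)\big\rangle\,dx=m.$$
The gradient vanishes almost everywhere on $\{P=0\}$. Cauchy–Schwarz therefore gives $m^2\le\varepsilon^2\,\mathbb E|\nabla_x\log P|^2$.

Almost surely,
$$\nabla_x\log P=\nabla\log p-\sum_t\frac{K'}K\big(y_t-\lambda_t(x)\big)\nabla\lambda_t(x).$$
By (5), the $t$th summand has mean zero given $x,y_1,\dots,y_{t-1}$, and has second moment at most $16\pi^2/\delta^2$. All cross terms vanish, so
$$m^2\le\varepsilon^2\big(4\pi^2m^2+16\pi^2n/\delta^2\big).$$
Since $4\pi^2\varepsilon^2\le1/2$, the lemma follows. ∎

### A.5 Proof of Lemma 6

Fix a $\frac18$-net $S$ of the unit sphere in $\mathbb R^w$, with $2\le|S|\le17^w$. For every $z\in\mathbb R^w$,
$$\max_{v\in S}\langle v,z\rangle\ge\big(1-\tfrac1{128}\big)|z|.\tag{6}$$
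Place the $s$ blocks at the leaves of a complete binary tree, and identify each node with its set $I$ of leaves. The seed consists of the following independent objects:

- for each leaf $i$, a sequence of *draws* $\xi_{i,1},\xi_{i,2},\dots:S\to[0,\infty)$, whose values are independent exponential variables with mean $50$;
- for each internal node $I$, a sequence of *hashes* $\chi(v)=\sum_{i\in I}\chi_i(v_i)\bmod2$ on $S^I$, each built from fresh uniformly random functions $\chi_i:S\to\{0,1\}$.

**• Available measurements.** Let $I$ be a node with $q=|I|$, and suppose that a draw $\xi_i$ has been chosen at each of its leaves. Define the score
$$F(v)=\sum_{i\in I}\big(\langle v_i,u_i\rangle+\xi_i(v_i)\big),\qquad v\in S^I.$$
For a known nonempty set $T\subset S^I$ and a known function $h$ on $T$, the quantity $\max_T(F+h)$ is a convex, $\sqrt q$-Lipschitz function of $u$. One measurement determines it within $\sqrt q$.

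Let $\operatorname{gap}(T)$ be the difference between the two largest scores in $T$:
$$\operatorname{gap}(T)=2\max_TF-\max_{v\ne v'\in T}\big(F(v)+F(v')\big).$$
The second maximum is convex and $2\sqrt q$-Lipschitz in $u$. So two measurements estimate the gap within $4\sqrt q$. A singleton has gap $\infty$ and needs no measurement.

Set $\gamma_q=3\sqrt q$ for $q<s$, and $\gamma_s=s$. We say that $T$ *passes* if its estimated gap is at least $\gamma_q+4\sqrt q$. For all admissible answers,
$$\operatorname{gap}(T)\ge\gamma_q+8\sqrt q\ \Longrightarrow\ T\text{ passes}\ \Longrightarrow\ \operatorname{gap}(T)\ge\gamma_q.\tag{7}$$

**• The procedure.** At leaf $i$, try the draws in order. Accept the first one for which $\max_S\xi_{i,a}\le250w$ and $T=S$ passes. By (7), the accepted score has a unique maximizer $v_i^*$. By (6) and the bound on the draw, $v_i^*$ satisfies the inequality in (a). It remains to identify these maximizers.

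We process the tree from the leaves upward. Each completed node $I$ holds a known set $T_I$ that contains $v_I^*=(v_i^*)_{i\in I}$ and has gap at least $\gamma_{|I|}$. Note that $v_I^*$ maximizes $F$ over all of $S^I$.

At an internal node of size $q$, start with the product $T$ of the two children's sets. Its gap is at least $3\sqrt{q/2}>2\sqrt q$. Test $T$, and repeat the following round until the test passes:

1. Split $T$ into two classes by the next hash of the node.
2. Measure the largest score in each class, and keep the class with the larger answer. If one class is empty, keep the other.
3. Test the new set $T$.

Since the gap exceeds $2\sqrt q$, the class containing $v_I^*$ is always kept, and the gap never decreases. Each round uses at most four measurements. When the test passes, set $T_I=T$.

At the root, the gap is at least $s$. Number the elements of the root set $T$ in base $b=\lfloor\sqrt s/5\rfloor$, and measure $\max_TF$. For each digit position, let $h(v)$ be $5\sqrt s$ times that digit of $v$. Since $0\le h<s$,
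$$\max_T(F+h)-\max_TF=h(v^*).$$
One more measurement gives this difference within $2\sqrt s$, which determines the digit. So $v^*$ is identified with at most $2+sw\log17/\log b\lesssim sw/\log s$ measurements. This proves (a).

**• Cost at the leaves.** Fix $u$, and consider one draw $\xi$ at leaf $i$. Put $f(v)=\langle v,u_i\rangle+\xi(v)$. Almost surely it has a unique maximizer $v^*$. Define the *deficit* $\Delta(v)=f(v^*)-f(v)$, and let $M_v=\max_{v'\ne v}f(v')$.

The exponential law satisfies $\mathbb P(\xi(v)\ge z-t)\le e^{t/50}\,\mathbb P(\xi(v)\ge z)$ for all real $z$ and all $t\ge0$. Conditioning on $M_v$ gives
$$\mathbb P(\Delta(v)\le t)=\mathbb P(f(v)\ge M_v-t)\le e^{t/50}\,\mathbb P(v=v^*).$$
Summing over $v$, we obtain
$$\mathbb E\big|\{v\ne v^*:\Delta(v)\le t\}\big|\le e^{t/50}-1.\tag{8}$$
The gap is therefore below $11$ with probability at most $e^{0.22}-1<1/4$. Also $\mathbb P(\max_S\xi>250w)\le17^we^{-5w}<1/4$.

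Let $\tau_i$ be the index of the first draw at leaf $i$ for which neither of these events occurs. Then $\mathbb E\tau_i\le2$. By (7), the accepted draw has index at most $\tau_i$, whatever the answers are.

Write $v^*_{i,a}$ and $\Delta_{i,a}$ for the maximizer and the deficits of draw $a$ at leaf $i$. For $\beta\ge1$, put
$$Z_{i,a}=\sum_{v\ne v^*_{i,a}}e^{-\beta\Delta_{i,a}(v)}.$$
By (8),
$$\mathbb EZ_{i,a}\le\int_0^\infty\beta e^{-\beta t}\big(e^{t/50}-1\big)\,dt=\frac1{50\beta-1}.$$
The event $\{\tau_i\ge a\}$ is independent of draw $a$. Hence
$$\mathbb E\sum_{a\le\tau_i}Z_{i,a}\le\frac2{50\beta-1}\le\frac1\beta.\tag{9}$$

**• Cost at the internal nodes.** The noise can influence which draws are accepted, so we account for all possibilities at once. Fix an internal node $I$ of size $q$, and put $\Gamma=\gamma_q+8\sqrt q$.

A *pattern* consists of a subset $I'\subset I$ and, for each $i\in I'$, an index $a_i\le\tau_i$ and a vector $v_i\ne v^*_{i,a_i}$, subject to
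$$\sum_{i\in I'}\Delta_{i,a_i}(v_i)<\Gamma.$$
Let $P_I$ be the number of patterns, including the empty one. Weighting each pattern by the exponential of $-\beta$ times its total deficit gives
$$P_I\le e^{\beta\Gamma}\prod_{i\in I}\Big(1+\sum_{a\le\tau_i}Z_{i,a}\Big).$$
By (9), $\mathbb E\log P_I\le\beta\Gamma+q/\beta$. Taking $\beta=q^{1/4}$ below the root and $\beta=1$ at the root yields
$$\mathbb E\log P_I\le12q^{3/4}\quad(q<s),\qquad\mathbb E\log P_I\le3s\quad(q=s).\tag{10}$$

A hash *detects* a nonempty pattern if $\sum_{i\in I'}\big(\chi_i(v_i)+\chi_i(v^*_{i,a_i})\big)$ is odd. Given the draws, each hash does so independently with probability $1/2$. Let $R_I$ be the least $r$ such that every nonempty pattern is detected by one of the first $r$ hashes of the node. Then
$$\mathbb P(R_I>r\mid\text{draws})\le P_I2^{-r},\qquad\text{so}\qquad\mathbb ER_I\le\mathbb E\log_2P_I+3.$$

In any run, a competitor $v\ne v_I^*$ with $F(v_I^*)-F(v)<\Gamma$ defines a nonempty pattern: take the leaves where it differs from $v_I^*$, together with their accepted draws. A hash that detects this pattern removes $v$ from $T$. After $R_I$ rounds the gap is thus at least $\Gamma$, and $T$ passes by (7).

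**• Putting the costs together.** The variables $\tau_i$ and $R_I$ depend only on $\omega$ and $u$. Under all admissible answers, the number of measurements is at most
$$Y=2\sum_i\tau_i+\sum_{I\text{ internal}}(4R_I+2)+2+\frac{sw\log17}{\log b}.$$
We set $Y=\infty$ on the null set where these variables are undefined. There are $s/q$ nodes of size $q$, so (10) gives
$$\mathbb EY\lesssim s+\sum_{q=2,4,8,\dots}\frac sq\,q^{3/4}+\frac{sw}{\log s}\lesssim s+\frac{sw}{\log s}.$$
This proves (b). ∎

### A.6 Proof of Lemma 7

Rescale by $\rho=\sqrt m/(2\kappa)$. Then $|x|\le\rho$, the noise is at most $1/2$, and the target error is $\rho/2$. Put
$$w=\lfloor\kappa_0^2/\kappa^2\rfloor,\qquad W=sw,\qquad M=\lfloor m/W\rfloor,$$
where $s$ is the power of two in $[m^{1/5},2m^{1/5})$. We have $1\le w\le\log m$ and $1/w\lesssim\kappa^2$.

Split $x$ into $M$ groups $x^{(1)},\dots,x^{(M)}\in\mathbb R^W$ and fewer than $W$ leftover coordinates. Measure the leftover coordinates directly. Given a seed, run the procedure of Lemma 6 on each group.

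- If it stops within $W$ measurements, measure the norms of the $s$ blocks. Estimate each block $u_i$ by its measured norm times $v_i$.
- Otherwise, abandon the run and measure the $W$ coordinates of the group directly.

**• Accuracy.** At most $m/w$ blocks are estimated in the first way. By Lemma 6(a) and Cauchy–Schwarz, these blocks satisfy
$$\sum_i\big||u_i|v_i-u_i\big|^2=\sum_i2|u_i|\big(|u_i|-\langle v_i,u_i\rangle\big)\le\frac{\rho^2}{64}+500\rho\sqrt{wm}.$$
The last term equals $1000\kappa\sqrt w\,\rho^2\le\rho^2/64$. The errors in the measured norms and coordinates form a vector of norm at most $\sqrt m/2=\kappa\rho$. So for every seed, the total error is at most $\rho/\sqrt{32}+\kappa\rho<\rho/2$.

**• A short list of seeds.** Put $D(\omega,u)=2\min\{Y(\omega,u),W\}$. Apart from the norm measurements, a group with input $u$ costs at most $D(\omega,u)$. Since $w\le5\log s$, Lemma 6(b) gives $\mathbb ED(\omega,u)\le C_2s$ for every $u$.

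Let $A=12W$. Let $\mathcal P$ be an $A^{-1/2}$-net of $\rho B^W$ with $\log|\mathcal P|\lesssim W\log m$. Draw $J$ independent seeds. For fixed $p\in\mathcal P$, Hoeffding's inequality shows that the average of $D(\omega_j,p)$ exceeds $(C_2+1)s$ with probability at most $e^{-J/(2w^2)}$.

Take $J$ to be the least power of two exceeding $2w^2\log|\mathcal P|$, so that $\log J\lesssim\log m$. By a union bound, we can fix seeds $\omega_0,\dots,\omega_{J-1}$ such that
$$\frac1J\sum_jD(\omega_j,p)\le(C_2+1)s\qquad\text{for every }p\in\mathcal P.\tag{11}$$

**• An upper bound on the cost of each seed.** Define
$$\psi_j(u)=\min_{p\in\mathcal P}\big\{D(\omega_j,p)+A|u-p|^2\big\},\qquad\Psi_j(x)=\sum_{l=1}^M\psi_j(x^{(l)}).$$
Let $|u|\le\rho$. Using the nearest net point shows that $\psi_j(u)\le2W+1\le3W$. So any minimizing $p$ satisfies $|u-p|\le1/2$.

All measurements are $1$-Lipschitz. Answers for $u$ with noise $1/2$ are therefore admissible answers for this $p$ with noise $1$. Consequently, seed $j$ costs at most $D(\omega_j,p)\le\psi_j(u)$ on input $u$, apart from the norm measurements. Its total cost on $x$ is at most
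$$\Psi_j(x)+Ms+W.\tag{12}$$
Using the nearest net points again, together with (11), we get
$$\frac1J\sum_j\Psi_j(x)\le M\big((C_2+1)s+1\big)\lesssim\frac mw\lesssim\kappa^2m.\tag{13}$$

**• Selecting a seed.** The function
$$H_j(x)=A\sum_l|x^{(l)}|^2-\Psi_j(x)=\sum_l\max_{p\in\mathcal P}\big\{2A\langle x^{(l)},p\rangle-A|p|^2-D(\omega_j,p)\big\}$$
is convex. At each $x\in\rho B^m$ it has a subgradient $2A(p_1,\dots,p_M,0)$ with $|p_l-x^{(l)}|\le1/2$. It is therefore Lipschitz on $\rho B^m$ with constant
$$L=2A\big(\rho+\sqrt M/2\big)\lesssim m^{7/10}(\log m)^{3/2}.$$
The same holds for any average of the $H_j$.

The quadratic term cancels in the difference of two such averages. By (E), two convex measurements thus determine the difference of two averages of the numbers $\Psi_j(x)$ within $L$. By Lemma 1 and (13), $2\log_2J$ measurements find $j$ with
$$\Psi_j(x)\lesssim\kappa^2m+L\log m.$$

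Run all groups with this seed. By (12), the total number of measurements is at most a constant times
$$\log m+\kappa^2m+m^{7/10}(\log m)^{5/2}+W.$$
Since $\kappa^2m\ge m/\log m$, this is $O(\kappa^2m)$. ∎
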